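# Lower bounds for generalized preconditioned conjugate gradients with local multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized preconditioned conjugate gradient method (GPCG) for elliptic diffusion problems on locally refined meshes. The preconditioner is the local multigrid V-cycle with levelwise line search and without pre-smoothing. GPCG is known to inherit the contraction factor $q$ of this V-cycle, and it does better in experiments. We prove two worst-case lower bounds, for lowest-order elements in two dimensions and in exact arithmetic.

First, the factor $q$ is optimal for all Krylov methods. For every $q\in(0,1)$ and every $n$, there are a corner-graded mesh of the unit square, a smooth anisotropic coefficient, and an initial guess such that the V-cycle contracts by $q$, while every Krylov method has relative error at least $(1-\tau)q^k$ for all $k\le n$. Here, $\tau>0$ is arbitrarily small. On the same example, the symmetrized V-cycle retains the square-root acceleration of the conjugate gradient method.

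Second, on one fixed mesh hierarchy with 63 unknowns, there are scalar coefficients of arbitrarily large contrast $\kappa$ and initial guesses for which every GPCG step reduces the error by exactly $1-C/\kappa$. An analogous example exists for every fixed number of stored search directions.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a polygonal Lipschitz domain, let $f\in L^2(\Omega)$, and let $\boldsymbol K$ be a bounded, symmetric, and uniformly positive definite diffusion coefficient. We consider the model problem
$$
-\operatorname{div}(\boldsymbol K\nabla u^\star)=f\quad\text{in }\Omega,\qquad u^\star=0\quad\text{on }\partial\Omega. \tag{1}
$$
Adaptive finite element methods for (1) attain optimal complexity when their algebraic solver has linear cost per step and contracts uniformly in the energy norm. The local multigrid method of [IMPS24] is such a solver. It omits pre-smoothing and determines a step-size on each level by line search, so it is in general neither symmetric nor linear.

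Hilbert, Miraçi, and Praetorius [HMP26] use this V-cycle as a preconditioner for the generalized preconditioned conjugate gradient method (GPCG) of [Bla02]; see [AV91, GY99, Not00] for related flexible methods. They prove that GPCG contracts with the same factor $q$ as the V-cycle. They also analyze the preconditioned conjugate gradient method (PCG) with a symmetrized V-cycle. For the latter, the classical Chebyshev estimate replaces the condition number by its square root in the iteration count. No such gain is known for GPCG. Yet GPCG clearly beats the standalone V-cycle in the experiments of [HMP26], and it is competitive with PCG at a lower cost per step. It is therefore natural to ask whether the estimate for GPCG can be improved.

For general preconditioners, the answer is known to be negative. Knyazev and Lashuk [KL07, Theorem 5.1] force flexible conjugate gradients to coincide with steepest descent at its worst rate. Their preconditioner is chosen anew in each step, and the dimension must exceed the number of steps. The work [BDK13] notes that this carries over to non-symmetric preconditioning and observes similar behavior numerically for a one-sided multigrid cycle. For fixed matrices, polynomial acceleration is useless if the spectrum fills a circle about the origin [Var57], and any nonincreasing GMRES residual curve can occur [GPS96]; see [GN26] for recent bounds on flexible GMRES. None of these constructions yields a lower bound for a given multigrid method, where only the mesh and the coefficient can be chosen. Indeed, the experiments in [HV97] often favor non-symmetric Schwarz preconditioners over their symmetrizations.

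This work proves lower bounds for the V-cycle of [IMPS24] itself, with lowest-order elements and in exact arithmetic.

Our first result (Theorem 8) shows that the factor $q$ of [HMP26] is optimal for every $q\in(0,1)$. It applies to all Krylov methods, including those that store every search direction, and it uses one fixed sequence of meshes on the unit square. The coefficient is smooth but anisotropic, and its contrast depends on the number of steps considered. On the same examples, PCG with the symmetrized V-cycle needs only $\mathcal O((1-q)^{-1/2})$ steps per digit.

Our second result (Theorem 11) concerns the diffusion contrast $\kappa$ for scalar coefficients. On a fixed hierarchy with 63 unknowns, the worst-case number of GPCG steps per digit is of exact order $\kappa$. This holds although only one eigenvalue of the preconditioned operator tends to zero, and although PCG terminates after at most 63 steps. Storing any fixed number of search directions does not remove the effect. The hierarchy then depends on that number, and in all cases the initial guess is specially chosen.

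Both proofs rest on a class of hierarchies on which the line searches return step-sizes that do not depend on the error. On these, the V-cycle is linear and reproduces, in a limit, the Gauss–Seidel method for a prescribed matrix. We use the Kac–Murdock–Szegő matrix [KMS53] for the first result. For the second, we use the matrix with equal off-diagonal entries that Sun and Ye [SY21] employed to slow down cyclic coordinate descent. The idea of making earlier search directions useless through orthogonality is taken from [KL07]. Our orbits with constant rate are analogues of the classical zigzag of steepest descent [Aka59].

**Outline.** Section 2 fixes the setting and the V-cycle (Algorithm 1). Section 3 recalls GPCG (Algorithm 2). Section 4 identifies hierarchies on which the V-cycle is linear (Proposition 5). Section 5 proves the optimality of the contraction factor (Theorem 8), and Section 6 proves the lower bound in terms of the contrast (Theorem 11).

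## 2. Setting

### 2.1. Mesh and space hierarchy

Let $\mathcal T_0$ be a conforming triangulation of $\Omega$ in which each triangle has a designated refinement edge. We require admissibility [Ste08]: an interior edge is the refinement edge of both adjacent triangles or of neither. Newest vertex bisection halves the refinement edge, and the refinement edge of each child lies opposite the new vertex. Let $\mathcal T_0,\dots,\mathcal T_\ell$ be successive conforming refinements obtained in this way.

For $0\le\ell'\le\ell$, let $\mathcal X_{\ell'}\subset H^1_0(\Omega)$ be the space of continuous piecewise affine functions on $\mathcal T_{\ell'}$. It is spanned by the hat functions $\varphi_{\ell',z}$ of the interior vertices $z$.

As in [HMP26], the set $\mathcal V^+_{\ell'}$ consists of the new vertices of $\mathcal T_{\ell'}$ and of the old vertices whose patch subdomain has changed. The latter are precisely the endpoints of bisected edges. The hat functions of all other old vertices remain unchanged.

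### 2.2. Weak formulation

We assume $\boldsymbol K|_T\in[W^{1,\infty}(T)]^{2\times2}$ for all $T\in\mathcal T_0$, as in [HMP26], and write
$$
a(v,w):=\int_\Omega \boldsymbol K\nabla v\cdot\nabla w\,dx,\qquad \|v\|:=a(v,v)^{1/2}.
$$
Orthogonality, adjoints, and operator norms refer to $a(\cdot,\cdot)$ unless stated otherwise. For $v\neq0$, let $P_v$ be the orthogonal projection onto $\operatorname{span}\{v\}$.

The Galerkin solution $u_\ell^\star\in\mathcal X_\ell$ satisfies $a(u_\ell^\star,v)=\int_\Omega fv\,dx$ for all $v\in\mathcal X_\ell$. For iterates $u^k\in\mathcal X_\ell$, we write $e_k:=u_\ell^\star-u^k$. Every $e_0\in\mathcal X_\ell$ occurs as the initial error for $u^0=0$ and a suitable $f\in\mathcal X_\ell$. It thus suffices to specify $e_0$.

### 2.3. Local multigrid method

Let $\mathcal P_0$ be the orthogonal projection onto $\mathcal X_0$. Define the smoothers
$$
\mathcal S_{\ell'}:=\sum_{z\in\mathcal V_{\ell'}^+\setminus\partial\Omega}P_{\varphi_{\ell',z}}\quad(1\le\ell'<\ell),\qquad
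\mathcal S_\ell:=\sum_{z\text{ interior vertex of }\mathcal T_\ell}P_{\varphi_{\ell,z}}.
$$
We state the V-cycle through its action on the error. The corrections depend only on the residual $a(e,\cdot)$.

**Algorithm 1 (V-cycle of local multigrid [IMPS24]).** **Input:** Error $e\in\mathcal X_\ell$.

1. **Coarse solve:** Replace $e$ by $e-\mathcal P_0e$.
2. **Local corrections:** For $\ell'=1,\dots,\ell$, let $r:=\mathcal S_{\ell'}e$. If $r\ne0$, let $\nu:=a(r,e)/\|r\|^2$ and replace $e$ by $e-\lambda r$. Here, $\lambda:=\nu$ if $\nu\le3$ or $\ell'=\ell$, and $\lambda:=1/3$ otherwise.

**Output:** The new error, denoted by $E[e]$.

The preconditioned residual is $M[e]:=e-E[e]$. The symmetrized V-cycle of [HMP26, Section 5] has the preconditioned operator
$$
M_{\rm sym}:=I-E_{\rm lin}E_{\rm lin}^*,\qquad E_{\rm lin}:=(I-\tfrac13\mathcal S_\ell)\cdots(I-\tfrac13\mathcal S_1)(I-\mathcal P_0). \tag{2}
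$$
It is self-adjoint and positive definite. Its spectrum lies in $[1-\|E_{\rm lin}\|^2,1]$, so $\operatorname{cond}(M_{\rm sym})\le(1-\|E_{\rm lin}\|^2)^{-1}$.

## 3. Generalized preconditioned conjugate gradient method

We describe GPCG by its minimization property and allow a memory of $s\in\mathbb N_0$ directions.

**Algorithm 2 (GPCG($s$)).** **Input:** Initial guess $u^0\in\mathcal X_\ell$. For $k=0,1,2,\dots$, perform the following steps.

1. **Precondition:** Compute $M[e_k]$ by Algorithm 1, and choose an integer $0\le s_k\le\min\{k,s\}$.
2. **Update:** Let $u^{k+1}$ minimize $\|u_\ell^\star-u\|$ over all
$$
u\in u^k+\operatorname{span}\big(\{M[e_k]\}\cup\{u^{i+1}-u^i:\ k-s_k\le i<k\}\big).
$$

**Output:** Iterates $u^k$.

The method of [HMP26, Section 3] is the case $s_k=\min\{k,1\}$. Indeed, it sets $p_0=M[e_0]$, $e_{k+1}=e_k-\alpha_kp_k$, and $p_{k+1}=M[e_{k+1}]+\beta_kp_k$, where
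$$
\alpha_k=\frac{a(M[e_k],e_k)}{\|p_k\|^2},\qquad
\beta_k=\frac{a(M[e_{k+1}],e_{k+1}-e_k)}{a(M[e_k],e_k)}=-\frac{a(M[e_{k+1}],p_k)}{\|p_k\|^2}.
$$
Hence $p_{k+1}\perp p_k$, and induction gives $e_{k+1}\perp p_k,p_{k-1}$. Truncated and restarted flexible conjugate gradients are covered as well; see [KL07, Lemma 3.3]. Since $u^k+M[e_k]$ is a competitor, we always have
$$
\|e_{k+1}\|\le\|E[e_k]\|. \tag{3}
$$

If $E$ is linear, we call *Krylov method* any method whose errors satisfy $e_k=\pi_k(E)e_0$ for real polynomials $\pi_k$ with $\deg\pi_k\le k$ and $\pi_k(1)=1$. This includes GPCG with arbitrary memory, standard PCG, and preconditioned GMRES.

**Lemma 3 (Stationary orbits of GPCG).** *Let $M$ be linear, let $\alpha\in\mathbb R$, and let $e_k:=(I-\alpha M)^ke_0$. Suppose that*
$$
a(e_i,e_k)=\|e_k\|^2\quad\text{whenever }0\le k-i\le s+1. \tag{4}
$$
*Then the $e_k$ are the errors of GPCG($s$), for every choice of the $s_k$.*

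**Proof.** We argue by induction, and may assume $\alpha\neq0$. The difference $e_k-e_{k+1}=\alpha Me_k$ lies in the search space. By (4), $e_{k+1}$ is orthogonal to $e_i-e_{i+1}$ for $k-s_k\le i\le k$, and these vectors span the search space. Thus $e_{k+1}$ is the error of the minimizer. ∎

## 4. Hierarchies on which multigrid is linear

### 4.1. Chains

A *chain* of length $2m$ is a linearly independent family $\psi_0,\dots,\psi_{2m}\in\mathcal X_\ell$. We write
$$
\mathcal Y:=\operatorname{span}\{\psi_0,\dots,\psi_{2m}\},\qquad \delta_j:=\psi_{j-1}-\psi_j\quad(1\le j\le2m).
$$

**Definition 4 (Chain hierarchy).** The meshes and the coefficient form a *chain hierarchy* if there are finitely many chains, possibly of different lengths, with the following properties. Hat functions are understood up to nonzero factors.

- **(C1)** The space $\mathcal X_\ell$ is the orthogonal sum of the spaces $\mathcal Y$. The functions $\psi_0$ span $\mathcal X_0$. The functions $\delta_1,\dots,\delta_{2m},\psi_{2m}$ of all chains form the nodal basis of $\mathcal X_\ell$.
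- **(C2)** For $1\le\ell'<\ell$, either $\mathcal S_{\ell'}=0$, or $\mathcal S_{\ell'}=P_{\psi_j}+P_{\delta_j}$ for one chain and one index $j$. In each chain, the indices $j=1,\dots,2m$ occur once and in increasing order.
- **(C3)** In each chain, $a(\delta_j,\delta_k)=0$ for $j<k$, unless $j$ is odd and $k$ is even. Moreover, $a(\delta_j,\psi_{2m})=0$ for even $j$, and $a(\delta_j,\psi_j)\le0$ for odd $j$.

**Proposition 5 (Linearity of the V-cycle).** *On a chain hierarchy, $E$ is linear, leaves each $\mathcal Y$ invariant, and satisfies $\|E\|<1$. On $\mathcal Y$,*
$$
E=\Big(I-\sum_{i=1}^mP_{\delta_{2i-1}}\Big)E_m\cdots E_1(I-P_{\psi_0}),\qquad
E_i:=(I-P_{\psi_{2i}}-P_{\delta_{2i}})(I-P_{\chi_i}), \tag{5}
$$
*where $\chi_i:=\psi_{2i-1}/\|\psi_{2i-1}\|^2-\delta_{2i-1}/\|\delta_{2i-1}\|^2$. Each bracketed factor in (5) is an orthogonal projection.*

**Proof.** The proof is split into three steps.

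**Step 1 (intermediate levels).** By (C1) and (C2), such a level involves only one chain. We show by induction that, after the level with index $2i$, the error is orthogonal to $\psi_{2i}$ and to $\delta_2,\delta_4,\dots,\delta_{2i}$. For $i=0$, this is the effect of the coarse solve.

Let $j=2i-1$. From $a(e,\psi_{j-1})=0$, we get $a(e,\delta_j)=-a(e,\psi_j)$. Hence
$$
r=a(e,\psi_j)\chi_i,\qquad a(e,\chi_i)=a(e,\psi_j)\big(\|\psi_j\|^{-2}+\|\delta_j\|^{-2}\big).
$$
Since $a(\delta_j,\psi_j)\le0$, we have
$$
\|\chi_i\|^2\ge\|\psi_j\|^{-2}+\|\delta_j\|^{-2}. \tag{6}
$$
If $r\ne0$, it follows that $\nu\le1$. The line search is thus accepted, and the level applies $I-P_{\chi_i}$. This is also true if $r=0$.

Since $\psi_k=\psi_{2m}+\sum_{k'>k}\delta_{k'}$, condition (C3) gives
$$
\delta_j\perp\psi_k\quad(k\ge j)\qquad\text{and}\qquad\delta_j\perp\delta_k\quad(k>j)\qquad\text{for even }j. \tag{7}
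$$
In particular, $P_{\psi_{2i}}+P_{\delta_{2i}}$ is an orthogonal projection. On the level with index $2i$, we therefore have $\nu=1$, and afterwards $e\perp\psi_{2i},\delta_{2i}$. By (7), neither of the two levels destroys the orthogonality to $\delta_2,\dots,\delta_{2i-2}$.

**Step 2 (finest level).** By Step 1, only the $\delta_j$ with odd $j$ contribute to $\mathcal S_\ell e$. These functions are mutually orthogonal, also across different chains. Hence $\nu=1$, which proves (5).

**Step 3 (contraction).** If $\|Ee\|=\|e\|$, then every projection in (5) fixes $e$. Thus $e$ is orthogonal to $\psi_0$ and to all $\psi_{2i}$ and $\delta_{2i}$. These span $\mathcal Y$, so $e=0$. ∎

### 4.2. Reduction to the Gauss–Seidel method

Let $G\in\mathbb R^{(m+1)\times(m+1)}$ be symmetric and positive definite. Denote the unit vectors by $\boldsymbol g_0,\dots,\boldsymbol g_m$, and let $Q_i$ be the $G$-orthogonal projection onto $\operatorname{span}\{\boldsymbol g_i\}$. The Gauss–Seidel iteration and its damped version are
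$$
E_G:=(I-Q_m)\cdots(I-Q_0),\qquad
\widetilde E_G:=(I-\tfrac13Q_m)\cdots(I-\tfrac13Q_1)(I-Q_0).
$$

**Lemma 6 (Gauss–Seidel limit).** *Consider chains of a fixed length $2m$ in chain hierarchies indexed by $t\to\infty$. Suppose that*
$$
\Big\|\sum_{j=0}^{2m}c_j\psi_j\Big\|^2=t\sum_{i=1}^mc_{2i-1}^2+B_t(c), \tag{8}
$$
*where the quadratic forms $B_t$ converge. Suppose that the limit, restricted to $(c_0,c_2,\dots,c_{2m})$, has a positive definite matrix $G$. Then, in the basis*
$$
\psi_0,\psi_2,\dots,\psi_{2m},\ t^{-1/2}\psi_1,\ t^{-1/2}\psi_3,\dots,t^{-1/2}\psi_{2m-1},
$$
*the Gram matrix converges to $G\oplus I$, and*
$$
E|_{\mathcal Y}\to E_G\oplus0,\qquad E_{\rm lin}|_{\mathcal Y}\to(I-\tfrac13Q_m)\widetilde E_G\oplus\tfrac2{27}I.
$$
*If $B_t$ depends continuously on a further parameter from a compact set and converges uniformly in it, then these limits are uniform as well.*

**Proof.** The claim on the Gram matrix follows from (8). Let $\boldsymbol f_i$ be the coordinate vector of $t^{-1/2}\psi_{2i-1}$. In coordinates,
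$$
\psi_{2i}=\boldsymbol g_i,\qquad t^{-1/2}\delta_{2i-1}\to-\boldsymbol f_i,\qquad t^{-1/2}\delta_{2i}\to\boldsymbol f_i,\qquad t^{1/2}\chi_i\to2\boldsymbol f_i.
$$
A rank-one orthogonal projection depends continuously on the nonzero vector and on the scalar product. We may therefore pass to the limit in each factor of (5) and (2). In (2), the vector $\boldsymbol f_i$ is multiplied by $1/3$ on the level with index $2i-1$, by $2/3$ on the level with index $2i$, and by $1/3$ on the finest level. ∎

**Remark 7 (Local smoothing on the finest level).** For lowest-order elements, [HMP26] also allows restricting $\mathcal S_\ell$ to $\mathcal V_\ell^+$. In our hierarchies, this set has no interior vertex, so the leftmost factor in (5) is dropped. Step 3 of Proposition 5 and the limit of $E$ in Lemma 6 do not use that factor. Theorem 8(a)–(b) and Theorem 11(a) below therefore hold for this variant with the same proofs.

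## 5. Optimality of the contraction factor

### 5.1. Hierarchy and corresponding main result

Let $\Omega=(0,1)^2$. The mesh $\mathcal T_0$ consists of the four triangles cut out by the diagonals, with refinement edges on $\partial\Omega$. Each further mesh is obtained by bisecting the two triangles that contain the origin.

**Theorem 8 (No Krylov method improves the V-cycle).** *Let $0<q<1$, $0<\tau<1$, and $n\in\mathbb N$. For the above meshes, there exist a level $\ell$, a smooth and uniformly positive definite coefficient $\boldsymbol K$, and $0\neq e_0\in\mathcal X_\ell$ with the following properties.*

*(a) The V-cycle is linear, and $\|E\|\le q$.*

*(b) Every Krylov method satisfies*
$$
\|e_k\|\ge(1-\tau)\,q^k\,\|e_0\|\quad\text{for all }0\le k\le n.
$$

*(c) The symmetrized V-cycle satisfies $\operatorname{cond}(M_{\rm sym})\le25/(1-q^2)$.*

By (3), GPCG satisfies $\|e_k\|\le q^k\|e_0\|$. Since $n$ is arbitrary, no estimate $\|e_k\|\le C\widetilde q^{\,k}\|e_0\|$ with $\widetilde q<q$ can hold if $C$ and $\widetilde q$ depend only on $q$. In contrast, (c) and the Chebyshev estimate show that PCG needs $\mathcal O((1-q)^{-1/2})$ steps per digit on these examples. The proof is given in Section 5.3.

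### 5.2. Auxiliary results

Fix $m\in\mathbb N$ and $\ell:=4m+1$. For $0\le j\le2m$, let
$$
h_j:=2^{-j-1},\qquad z_j:=(h_j,h_j),\qquad \Omega_j:=[0,2h_j]^2.
$$
Define $\psi_j:=\operatorname{dist}(\cdot,\partial\Omega_j)$ on $\Omega_j$ and $\psi_j:=0$ elsewhere.

Odd levels bisect only boundary edges and leave the discrete space unchanged. Level $2j$ bisects the diagonal of $\Omega_j$ from the origin to $z_{j-1}$ and creates $z_j$. The interior vertices in $\mathcal V_{2j}^+$ are $z_j$ and $z_{j-1}$, with hat functions $\psi_j/h_j$ and $\delta_j/h_{j-1}$. The latter does not change on later levels. Hence (C1) and (C2) hold with a single chain.

For $v=\sum_jc_j\psi_j$, write $\gamma_j:=c_0+\dots+c_j$ and $\gamma_{-1}:=0$.

**Lemma 9 (Prescribing the energy).** *Let $F_0,\dots,F_{2m}$ be positive definite quadratic forms on $\mathbb R^2$, and let $\omega_0,\dots,\omega_{2m}>0$. There is a smooth and uniformly positive definite $\boldsymbol K$ such that*
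$$
\|v\|^2=\sum_{j=0}^{2m}\big(F_j(\gamma_{j-1},\gamma_j)+\omega_j\gamma_j^2\big)\quad\text{for all }v\in\mathcal X_\ell.
$$

**Proof.** The half $\{x_2\le x_1\}$ of $\overline\Omega$ is the union of the triangles
$$
R_j:=\operatorname{conv}\{z_j,(2h_j,0),(2h_j,2h_j)\}\quad(0\le j\le2m),
$$
$$
L_j:=\operatorname{conv}\{z_j,(h_j,0),(2h_j,0)\}\quad(0\le j<2m),\qquad
L_{2m}:=\operatorname{conv}\{z_{2m},(0,0),(2h_{2m},0)\}.
$$
Each of them is a union of elements of $\mathcal T_\ell$.

On $R_j$, we have $\psi_i=x_2$ for $i<j$, $\psi_j=2h_j-x_1$, and $\psi_i=0$ for $i>j$. Hence $\nabla v=(\gamma_{j-1}-\gamma_j,\gamma_{j-1})$ there. Similarly, $\nabla v=(0,\gamma_j)$ on $L_j$. Constant positive definite matrices on $R_j$ and $L_j$ therefore produce half of the prescribed terms. All functions in $\mathcal X_\ell$ are symmetric about the diagonal, so reflecting the coefficient produces the other half.

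This yields a positive definite matrix $\boldsymbol K_T$ on each $T\in\mathcal T_\ell$. Choose $\epsilon>0$ smaller than all their eigenvalues. Choose $0\le\beta_T\in C_c^\infty(\operatorname{int}T)$ with mean value one on $T$. The smooth coefficient
$$
\boldsymbol K:=\epsilon I+\sum_{T\in\mathcal T_\ell}(\boldsymbol K_T-\epsilon I)\beta_T
$$
has the same element means, and hence the same energy on $\mathcal X_\ell$. ∎

**Lemma 10 (Gauss–Seidel for the Kac–Murdock–Szegő matrix).** *Let $0<q<1$ and $G=(q^{|i-j|})_{i,j=0}^m$, and equip $\mathbb R^{m+1}$ with the scalar product $(\cdot,\cdot)_G$. Then*
$$
\|E_G\|_G=q,\qquad 1-\|\widetilde E_G\|_G^2\ge\frac{1-q^2}{25}.
$$
*Moreover, there are unit vectors $\boldsymbol x=\boldsymbol x(m)$ such that, for fixed $i,j\in\mathbb N_0$,*
$$
(E_G^i\boldsymbol x,E_G^j\boldsymbol x)_G\to q^{2\max\{i,j\}}\quad\text{as }m\to\infty. \tag{9}
$$

**Proof.** The proof is split into three steps.

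**Step 1 (norm).** Let $p:=(1-q^2)^{1/2}$. For $0\le i<m$, define the unit vectors
$$
\boldsymbol x_i:=(\boldsymbol g_i-q\boldsymbol g_{i+1})/p,\qquad
\boldsymbol y_i:=(q\boldsymbol g_i-\boldsymbol g_{i+1})/p=q\boldsymbol x_i-p\boldsymbol g_{i+1}.
$$
We have $\boldsymbol x_i\perp\boldsymbol g_j$ for $j>i$ and $\boldsymbol y_i\perp\boldsymbol g_j$ for $j\le i$. Thus the $\boldsymbol x_i$ are orthonormal, and $\boldsymbol g_0,\boldsymbol y_0,\dots,\boldsymbol y_{m-1}$ is an orthonormal basis.

The factors $I-Q_j$ with $j\le i$ fix $\boldsymbol y_i$. The factor $I-Q_{i+1}$ maps it to $q\boldsymbol x_i$, which the remaining factors fix. Hence $E_G\boldsymbol y_i=q\boldsymbol x_i$ and $E_G\boldsymbol g_0=0$. This proves $\|E_G\|_G=q$.

**Step 2 (proof of (9)).** The product $(\boldsymbol x_j,\boldsymbol y_i)_G$ equals $0$ for $i>j$, equals $q$ for $i=j$, and equals $-p^2q^{j-i-1}$ for $i<j$. Therefore,
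$$
E_G\boldsymbol x_j=q\Big(q\boldsymbol x_j-p^2\sum_{i<j}q^{j-i-1}\boldsymbol x_i\Big).
$$
Identify $\boldsymbol x_{m-1-k}$ with the monomial $\zeta^k$. On the span of the $\boldsymbol x_i$, the operator $E_G$ then acts as multiplication by $q\,b(\zeta)$ modulo $\zeta^m$, where
$$
b(\zeta):=q-\frac{p^2\zeta}{1-q\zeta}=\frac{q-\zeta}{1-q\zeta}.
$$
For $\boldsymbol x:=\boldsymbol x_{m-1}$, the vector $E_G^i\boldsymbol x$ thus consists of the first $m$ Taylor coefficients of $(qb)^i$. The function $b$ is analytic on the closed unit disk and has modulus one on its boundary. For $i\ge j$, Parseval's identity shows that the left-hand side of (9) converges to
$$
\frac{q^{i+j}}{2\pi}\int_0^{2\pi}b(\mathrm e^{\mathrm i\theta})^{i-j}\,d\theta=q^{i+j}b(0)^{i-j}=q^{2i}.
$$

**Step 3 (damped iteration).** Write $G=I+L+L^T$ with $L$ strictly lower triangular. For a diagonal matrix $D\ge I$ and $\boldsymbol w_D:=(D+L)^{-1}G\boldsymbol v$, expanding the square gives
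$$
\|\boldsymbol v\|_G^2-\|\boldsymbol v-\boldsymbol w_D\|_G^2=\boldsymbol w_D^T(2D-I)\boldsymbol w_D.
$$
We have $\boldsymbol v-\boldsymbol w_I=E_G\boldsymbol v$, so Step 1 yields $|\boldsymbol w_I|_2^2\ge(1-q^2)\|\boldsymbol v\|_G^2$.

For $D=\operatorname{diag}(1,3,\dots,3)$, we have $\boldsymbol v-\boldsymbol w_D=\widetilde E_G\boldsymbol v$ and
$$
\boldsymbol w_I=\boldsymbol w_D+(I+L)^{-1}(D-I)\boldsymbol w_D.
$$
The matrix $(I+L)^{-1}$ is bidiagonal with entries $1$ and $-q$, so its Euclidean norm is at most $2$. Hence $|\boldsymbol w_I|_2\le5|\boldsymbol w_D|_2$. Since $2D-I\ge I$, the bound for $\widetilde E_G$ follows. ∎

### 5.3. Proof of Theorem 8

The proof is split into three steps.

**Step 1 (choice of $m$).** Choose $0<q_0<q$ with $(q_0/q)^n>1-\tau$. For an operator $E$ and a nonzero vector $x$, let $\Gamma_k$ be the Gram matrix of $x,Ex,\dots,E^kx$, divided by $\|x\|^2$. If $\Gamma_k$ is positive definite, then
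$$
d_k(E,x)^2:=\min_{\deg\pi\le k,\ \pi(1)=1}\frac{\|\pi(E)x\|^2}{\|x\|^2}=\frac1{\boldsymbol 1^T\Gamma_k^{-1}\boldsymbol 1},\qquad\boldsymbol 1:=(1,\dots,1)^T.
$$
In particular, $d_k$ is continuous at such $\Gamma_k$.

The matrix $(q_0^{2\max\{i,j\}})_{i,j=0}^k$ is positive definite. It is the Gram matrix of the tail sums of orthogonal vectors with squared norms $q_0^{2i}-q_0^{2i+2}$ for $i<k$ and $q_0^{2k}$ for $i=k$. Its last column is $q_0^{2k}\boldsymbol 1$, so it gives $d_k=q_0^k$. By Lemma 10 with parameter $q_0$, we can thus fix $m$ such that the matrices $\Gamma_k$ for $(E_G,\boldsymbol x)$ are positive definite and
$$
d_k(E_G,\boldsymbol x)>(1-\tau)q^k\quad\text{for all }0\le k\le n. \tag{10}
$$

**Step 2 (choice of the coefficient).** For $t\ge1$, apply Lemma 9 with
$$
F_j:=\begin{cases}t(\gamma_j-\gamma_{j-1})^2+t^{-1}\gamma_{j-1}^2&\text{for odd }j,\\[2pt] t^{-1}(\gamma_{j-1}^2+\gamma_j^2)&\text{for even }j.\end{cases}
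$$
Take $\omega_j:=t^{-1}$ for odd $j$, $\omega_{2i}:=(1-q_0^2)q_0^{2i}$ for $i<m$, and $\omega_{2m}:=q_0^{2m}$.

In the coordinates $\gamma$, the function $\delta_j$ is the unit vector with index $j-1$, and $\psi_{2m}$ is the unit vector with index $2m$. The energy couples $\gamma_{j-1}$ and $\gamma_j$ only for odd $j$, and then $a(\delta_j,\psi_j)=-t$. Hence (C3) holds, and $E$ is linear by Proposition 5.

The energy has the form (8) with $B_t\to\sum_i\omega_{2i}\gamma_{2i}^2$. The limiting Gram matrix of $\psi_0,\psi_2,\dots,\psi_{2m}$ is $(q_0^{2\max\{i,j\}})_{i,j=0}^m$. For the rescaled functions $q_0^{-i}\psi_{2i}$, it becomes $G=(q_0^{|i-j|})_{i,j=0}^m$. This rescaling does not change any projection.

**Step 3 (choice of $t$).** Let $e_0$ have the coordinates $\boldsymbol x$ with respect to the functions $q_0^{-i}\psi_{2i}$. As $t\to\infty$, Lemmas 6 and 10 give
$$
\|E\|\to q_0,\qquad d_k(E,e_0)\to d_k(E_G,\boldsymbol x),\qquad
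\liminf_{t\to\infty}\big(1-\|E_{\rm lin}\|^2\big)\ge\frac{1-q_0^2}{25}.
$$
For the last bound, we used $\|I-Q_m/3\|_G\le1$ and $1-(2/27)^2>1/25$. Since $q_0<q$ and (10) is strict, (a)–(c) hold for sufficiently large $t$. ∎

## 6. Linear dependence on the diffusion contrast

### 6.1. Hierarchy and corresponding main result

Theorem 8 does not control the contrast, and it concerns finitely many steps. For methods with bounded memory, we now obtain a statement for all steps, on a fixed hierarchy and with a scalar coefficient $\boldsymbol K=KI$.

**Theorem 11 (Worst-case rate of GPCG in terms of the contrast).** *Let $s\in\mathbb N_0$. There exist a polygon $\Omega$, an admissible $\mathcal T_0$, a hierarchy $\mathcal T_0,\dots,\mathcal T_\ell$ with*
$$
\dim\mathcal X_\ell=2(s+1)(8s+7)+3,
$$
*and constants $c>0$ and $\kappa_0>C>0$, all depending only on $s$, with the following property. For every $\kappa\ge\kappa_0$, there are a scalar coefficient $1\le K\le\kappa$, smooth on each $T\in\mathcal T_0$, and $0\ne e_0\in\mathcal X_\ell$ such that:*

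*(a) The errors of GPCG($s$) satisfy, for every choice of the $s_k$,*
$$
\|e_k\|=(1-C/\kappa)^k\,\|e_0\|\quad\text{for all }k\in\mathbb N_0.
$$

*(b) For every initial error, each step of the V-cycle and of GPCG($s$) reduces the error at least by the factor $1-c/\kappa$.*

*(c) The operator $M$ is linear. Apart from one eigenvalue in $(0,C/\kappa]$, all its eigenvalues have real part at least $c$.*

For the method of [HMP26], we have $s=1$ and $\dim\mathcal X_\ell=63$. Reaching a relative error $\tau\le1/2$ then takes a number of steps of exact order $\kappa\log(1/\tau)$ in the worst case. PCG with a symmetric positive definite preconditioner, such as (2), terminates after at most 63 steps. The proof is given in Section 6.3.

The domain is assembled from cells. Let $m\in\mathbb N$, $t\ge4m$, and $h:=\arctan(1/t)$. A *cell of type $m$* has the center $z:=(0,0)$ and the vertices
$$
b_0:=(-1,1),\qquad b_j:=r_j\big(\sin((j-1)h),-\cos((j-1)h)\big)\quad(1\le j\le2m+1),\qquad b_{2m+2}:=(1,1).
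$$
Here, $r_j:=2$ for odd $j$ and $r_j:=2\cos h$ for even $j$. With $b_{2m+3}:=b_0$, the cell is the union of the triangles
$$
\Delta_j:=\operatorname{conv}\{z,b_j,b_{j+1}\},\qquad0\le j\le2m+2,
$$
and it lies in $[-1,1]\times[-2,1]$. For $1\le j\le2m$, the triangle $\Delta_j$ has a right angle at its vertex with even index. We call the edge $[z,b_j]$ the $j$-th ray. For $1\le i\le m$, ray $2i$ is the refinement edge of $\Delta_{2i-1}$ and $\Delta_{2i}$. In the other three triangles, the refinement edge lies opposite $z$.

Given $N$ cells, place their centers at $(0,0),(4,0),\dots,(4N-4,0)$ and join them by the strip $[-1,4N-3]\times[1,2]$. Cut the strip along the vertical lines at odd integers, and split each rectangle by a diagonal. In the strip, take the horizontal edges as refinement edges. This defines $\Omega$ and an admissible $\mathcal T_0$ whose only interior vertices are the centers.

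The cells are refined one after another, with one level per step. Within a cell, the following two steps are performed for $i=1,\dots,m$.

- **Step $2i-1$** bisects ray $2i$ and creates $w_{2i-1}:=b_{2i}/2$.
- **Step $2i$** bisects ray $2i-1$ and creates $w_{2i}:=b_{2i-1}/2$.

For $i\ge2$, ray $2i-1$ is at that point the refinement edge of both adjacent triangles. For $i=1$, the closure additionally bisects $\Delta_0$ at the boundary point $b_*:=(b_0+b_1)/2$. After all cells are refined, the final level $\ell$ bisects one triangle of the strip along the upper boundary.

### 6.2. Auxiliary results

In each cell, let $\psi_j$ be the hat function of $z$ after step $j$, with $\psi_0$ the initial one. Then $2\delta_j$ is the hat function of $w_j$.

**Lemma 12 (Cells are chains).** *For every scalar coefficient, the above meshes form a chain hierarchy.*

**Proof.** All discrete functions vanish on the strip, so the cells are mutually orthogonal. The only bisected edges with an interior endpoint are rays. Thus the interior vertices smoothed in step $j$ are $z$ and $w_j$, and the hat function of $w_j$ never changes afterwards. This gives (C1) and (C2).

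Two vertices $w_j,w_k$ with $j<k$ share an element only if $(j,k)=(2i-1,2i)$ or $(j,k)=(2i-1,2i+2)$. This gives the first condition of (C3).

Let $j$ be even. An element of $\mathcal T_\ell$ containing $z$ and $w_j$ has as its third vertex either some $w_k$ with odd $k$, or $b_*$. In the first case, it is a half-size copy of one of $\Delta_1,\dots,\Delta_{2m}$. In the second, it is $\operatorname{conv}\{(0,0),(0,-1),(-\frac12,-\frac12)\}$. In both cases, the angle at the third vertex is right. Hence $\nabla\delta_j\cdot\nabla\psi_{2m}=0$ almost everywhere.

Let $j$ be odd. After step $j$, the two elements containing $z$ and $w_j$ have acute angles at their third vertices $b_j$ and $b_{j+2}$. Hence $\nabla\delta_j\cdot\nabla\psi_j\le0$ almost everywhere. ∎

We use two kinds of cells. The first kind supplies complex eigenvalues at prescribed positions.

**Lemma 13 (Cells with complex eigenvalues).** *Let $m\in\mathbb N$ and $0<\eta<1$. There exist $t\ge4m$, $\alpha\ge1$, $0<\rho_0<1$, and $C_1,c_1>0$ with the following property. Let $\rho_0\le\rho<1$, and let $\zeta\ne1$ satisfy $\zeta^{m+1}=1$. Then there is a scalar coefficient $1\le K\le C_1$ on the cell of type $m$, constant on each $\Delta_j$, such that $(I-\alpha M)|_{\mathcal Y}$ has an eigenvalue $\xi$ with*
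$$
|\xi|=\rho,\qquad|\xi-\zeta|\le\eta.
$$
*Moreover, all eigenvalues of $M|_{\mathcal Y}$ have real part at least $c_1$.*

**Proof.** The proof is split into four steps.

**Step 1 (energy).** Let $v=\sum_jc_j\psi_j$. Then
$$
v(z)=\sum_{j=0}^{2m}c_j,\qquad v(w_j)=\tfrac12\sum_{k<j}c_k.
$$
For $1\le j\le2m$, let $v_{\rm e}$ and $v_{\rm o}$ be the values of $v$ at the midpoints of the even and the odd ray of $\Delta_j$. Up to similarity, $\Delta_j$ has the vertices $(0,0)$, $(2,0)$, and $(2,2/t)$, and these midpoints are $(1,0)$ and $(1,1/t)$. On its three subtriangles, the gradient of $v$ is
$$
\big(v_{\rm e}-v(z),\,t(v_{\rm o}-v_{\rm e})\big),\qquad\big(v_{\rm e}-2v_{\rm o},\,t(v_{\rm o}-v_{\rm e})\big),\qquad(-v_{\rm e},0).
$$
Their areas are $1/(2t)$, $1/(2t)$, and $1/t$. Hence
$$
\int_{\Delta_j}|\nabla v|^2=t(v_{\rm o}-v_{\rm e})^2+t^{-1}\Big(\tfrac12(v_{\rm e}-v(z))^2+\tfrac12(v_{\rm e}-2v_{\rm o})^2+v_{\rm e}^2\Big).
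$$
This includes $\Delta_{2m}$, whose odd ray is not bisected, with $v_{\rm o}=v(z)/2$.

Set $c_{-1}:=c_{2m+1}:=0$. Then $2(v_{\rm o}-v_{\rm e})$ equals $c_{2i-1}$ on $\Delta_{2i-1}$, and it equals $c_{2i-1}+c_{2i}+c_{2i+1}$ on $\Delta_{2i}$. For the remaining triangles, direct computation gives
$$
\int_{\Delta_0}|\nabla v|^2=\tfrac74v(z)^2+\tfrac34(c_0+c_1)^2,\qquad
\int_{\Delta_{2m+1}}|\nabla v|^2=\mathcal O(1)\,v(z)^2,\qquad
\int_{\Delta_{2m+2}}|\nabla v|^2=v(z)^2.
$$

For $0<\varepsilon\le1/4$ and $1\le i\le m$, choose
$$
K|_{\Delta_{2i-1}}:=4,\qquad K|_{\Delta_{2i}}:=\frac4t,\qquad K|_{\Delta_0}:=\frac43,\qquad K|_{\Delta_{2m+1}}:=\frac1t,\qquad K|_{\Delta_{2m+2}}:=\frac1\varepsilon-\frac73.
$$
Summation gives
$$
\|v\|^2=t\sum_{i=1}^mc_{2i-1}^2+\frac1\varepsilon\Big(\sum_{j=0}^{2m}c_j\Big)^2+\sum_{i=0}^m(c_{2i-1}+c_{2i}+c_{2i+1})^2+\mathcal O(t^{-1})|c|_2^2.
$$
Thus Lemma 6 applies with $G=I+\varepsilon^{-1}\boldsymbol 1\boldsymbol 1^T$, uniformly for $\varepsilon$ in compact subsets of $(0,1/4]$.

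**Step 2 (spectrum of the limit).** Let $L$ be the strictly lower triangular matrix of ones, and let $\Pi:=I-\boldsymbol 1\boldsymbol 1^T/(m+1)$. The Gauss–Seidel splitting gives $I-E_G=(I+\varepsilon^{-1}(I+L))^{-1}G$. Therefore, as $\varepsilon\to0$,
$$
\varepsilon(I-E_G)^{-1}=\Big(I-\frac{\boldsymbol 1\boldsymbol 1^T}{m+1+\varepsilon}\Big)\big((1+\varepsilon)I+L\big)\to\Pi(I+L).
$$
Let $\zeta\neq1$ with $\zeta^{m+1}=1$, and let $\boldsymbol v:=(\zeta^i)_{i=0}^m$. Then $\Pi\boldsymbol v=\boldsymbol v$ and $(I+L)\boldsymbol v=(\boldsymbol 1-\zeta\boldsymbol v)/(1-\zeta)$. Hence
$$
\Pi(I+L)\boldsymbol v=\frac{\boldsymbol v}{1-\bar\zeta}.
$$
These roots of unity are closed under conjugation. The spectrum of $\Pi(I+L)$ thus consists of $0$ and the $m$ simple eigenvalues $1/(1-\zeta)$.

**Step 3 (tuning).** Put $\varepsilon:=x/\alpha$ with $|x-1|\le\eta/4$. Let first $t\to\infty$ and then $\alpha\to\infty$. By Steps 1 and 2, in the basis of Lemma 6,
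$$
(\alpha M|_{\mathcal Y})^{-1}\to x^{-1}\Pi(I+L)\oplus0\quad\text{uniformly in }x.
$$
Simple eigenvalues persist under small perturbations and depend continuously on the matrix. If $\alpha$ is large and then $t$ is large, the operator $(I-\alpha M)|_{\mathcal Y}$ therefore has, for each $\zeta$, an eigenvalue $\xi_\zeta(x)$ that is continuous in $x$. It is uniformly as close to $1-x(1-\zeta)$ as we wish. Note that
$$
|1-x(1-\zeta)|^2=1+x(x-1)|1-\zeta|^2,\qquad|1-x(1-\zeta)-\zeta|\le\eta/2.
$$
We can hence fix $\alpha$ and $t$ such that, for all $\zeta$,
$$
|\xi_\zeta(x)-\zeta|\le\eta\quad\text{for all }x,\qquad|\xi_\zeta(1-\eta/4)|<1<|\xi_\zeta(1+\eta/4)|.
$$
Choose $\rho_0\in(0,1)$ with $\rho_0\ge\max_\zeta|\xi_\zeta(1-\eta/4)|$. For $\rho_0\le\rho<1$, the intermediate value theorem provides $x$ with $|\xi_\zeta(x)|=\rho$.

**Step 4 (bounds).** Multiplying $K$ on the cell by $t$ does not change (5), and it ensures $K\ge1$. The parameter $\varepsilon$ stays in a compact interval, which yields $C_1$. On this interval, $\|E|_{\mathcal Y}\|$ is continuous and less than one, which yields $c_1$. ∎

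The second kind of cell supplies one small eigenvalue.

**Lemma 14 (Cell with a small eigenvalue).** *Consider a cell of type $1$ with fixed $t$. Fix a nonzero smooth function $0\le\beta\le1$ with compact support in the interior of $\operatorname{conv}\{z,w_1,w_2\}$. For $K=1+\sigma\beta$ with $\sigma\ge0$, the eigenvalues of $M|_{\mathcal Y}$ are $1$, $1$, and $\mu(\sigma)>0$. The function $\mu$ is continuous, and there is $C_2>0$ such that $\mu(\sigma)\le C_2/\sigma$ for all $\sigma\ge1$.*

**Proof.** The space $\mathcal Y$ has dimension three, and the factor $I-P_{\psi_2}-P_{\delta_2}$ in (5) has rank one on it. Hence $E|_{\mathcal Y}$ has rank at most one. The third eigenvalue is therefore $\mu(\sigma)=\det M|_{\mathcal Y}$. It is real and continuous in $\sigma$, and it is positive because $\|E\|<1$.

Let $\sigma\ge1$, and represent all vectors and operators in the nodal basis. None of $\psi_0,\psi_1,\psi_2,\delta_1,\delta_2$ is constant on $\operatorname{conv}\{z,w_1,w_2\}$. Their squared norms are thus of exact order $\sigma$. By (6), $\|\chi_1\|^{-2}=\mathcal O(\sigma)$, while $\chi_1$ has coefficients $\mathcal O(\sigma^{-1})$. All entries of the stiffness matrix are $\mathcal O(\sigma)$. Consequently, all projections in (5) have bounded matrices.

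Let $v\in\mathcal Y$ equal one at $z$, $w_1$, and $w_2$. Then $\nabla v=0$ on $\operatorname{supp}\beta$, so the functional $a(v,\cdot)$ does not depend on $\sigma$. It follows that $P_\phi v=\mathcal O(\sigma^{-1})$ for each $\phi\in\{\psi_0,\chi_1,\psi_2,\delta_2,\delta_1\}$. Telescoping the product (5) gives $Mv=\mathcal O(\sigma^{-1})$. Since $M|_{\mathcal Y}$ is bounded and $v\neq0$ is fixed, its determinant is $\mathcal O(\sigma^{-1})$. ∎

It remains to find weights that balance the eigenvalues.

**Lemma 15 (Positive weights).** *Let $J\in\mathbb N$ and $\vartheta_j:=(2j-1)\pi/(2J)$ for $1\le j\le J$. There is $0<\eta<1$ with the following property. If $0<\rho<1$ and $|\rho\,\mathrm e^{\mathrm i\theta_j}-\mathrm e^{\mathrm i\vartheta_j}|\le\eta$ for all $j$, then the linear system*
$$
\sum_{j=1}^J\omega_j\big(\rho^k-\cos k\theta_j\big)=1+\rho+\dots+\rho^{k-1},\qquad k=1,\dots,J, \tag{11}
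$$
*has a solution with $\omega_1,\dots,\omega_J>0$.*

**Proof.** By continuity, it suffices to show that (11) is regular and has a positive solution for $\rho=1$ and $\theta_j=\vartheta_j$. Recall Fejér's identity
$$
\frac{1-\cos k\vartheta}{1-\cos\vartheta}=k+2\sum_{r=1}^{k-1}(k-r)\cos r\vartheta.
$$
The right-hand side is a polynomial in $\cos\vartheta$ of exact degree $k-1$. The $J$ numbers $\cos\vartheta_j$ are distinct and different from one, so the system is regular. Moreover, $\sum_{j=1}^J\cos r\vartheta_j=0$ for $0<r<2J$. The solution is hence
$$
\omega_j=\frac1{J(1-\cos\vartheta_j)}>0.\qquad∎
$$

### 6.3. Proof of Theorem 11

The proof is split into four steps.

**Step 1 (hierarchy).** Let $J:=s+1$ and $m:=4J-1$. The numbers $\zeta_j:=\mathrm e^{\mathrm i\vartheta_j}$ satisfy $\zeta_j\ne1$ and $\zeta_j^{m+1}=1$. Take $\eta$ from Lemma 15, and then $t,\alpha,\rho_0,C_1,c_1$ from Lemma 13.

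With this $t$, assemble $\Omega$ from $2J$ cells of type $m$, grouped into $J$ pairs, and one cell of type $1$. Then $\dim\mathcal X_\ell=2J(8J-1)+3$, as claimed. By Lemma 12 and Proposition 5, $M$ is linear for every scalar coefficient and acts on each cell separately.

**Step 2 (coefficient).** Let $C:=\max\{C_1,\,2+C_2\alpha\}$ and $\rho:=1-C/\kappa$. Choose $\kappa_0>C$ such that $\kappa\ge\kappa_0$ implies $\rho\ge\rho_0$ and $(1-\rho)/\alpha<\mu(0)$.

On both cells of the $j$-th pair, use the coefficient from Lemma 13 for $\rho$ and $\zeta_j$. Denote the resulting eigenvalue of $I-\alpha M$ by $\xi_j=\rho\,\mathrm e^{\mathrm i\theta_j}$.

On the cell of type $1$, use Lemma 14 and the intermediate value theorem to choose $\sigma$ with $\mu(\sigma)=(1-\rho)/\alpha$. Then $I-\alpha M$ has the eigenvalue $\rho$ on that cell, and $\sigma\le\max\{1,C_2\alpha/(1-\rho)\}$.

On the strip, set $K:=1$. Altogether, $1\le K\le C/(1-\rho)=\kappa$. Part (c) follows from Lemmas 13 and 14 for any $c\le\min\{c_1,1\}$.

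**Step 3 (proof of (a)).** Write $R:=I-\alpha M$. Let $v_0$ be a real unit eigenvector of $R$ for the eigenvalue $\rho$, supported in the cell of type $1$.

For $1\le j\le J$, let $y_j$ be a complex eigenvector for $\xi_j$ on one cell, normalized by $\|\operatorname{Re}y_j\|^2+\|\operatorname{Im}y_j\|^2=1$. Define $v_j$ as $\operatorname{Re}y_j$ on the first cell of the $j$-th pair and as the translate of $\operatorname{Im}y_j$ on the second. Both cells carry the same scalar product and the same operator. Therefore,
$$
a(R^iv_j,R^{i+k}v_j)=\operatorname{Re}\big(\xi_j^{\,i}\,\bar\xi_j^{\,i+k}\big)=\rho^{2i+k}\cos k\theta_j\quad\text{for all }i,k\in\mathbb N_0.
$$
With the weights from Lemma 15, set
$$
e_0:=v_0+\sum_{j=1}^J\big((1-\rho)\omega_j\big)^{1/2}v_j,\qquad e_k:=R^ke_0.
$$
Different cells are orthogonal, so
$$
a(e_i,e_{i+k})=\rho^{2i+k}\Big(1+(1-\rho)\sum_{j=1}^J\omega_j\cos k\theta_j\Big),\qquad
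\|e_{i+k}\|^2=\rho^{2i+2k}\Big(1+(1-\rho)\sum_{j=1}^J\omega_j\Big).
$$
For $1\le k\le J$, equality of these two expressions is exactly (11). Hence (4) holds. By Lemma 3, the $e_k$ are the errors of GPCG($s$), and the second formula gives $\|e_k\|=\rho^k\|e_0\|$.

**Step 4 (proof of (b)).** The mesh $\mathcal T_\ell$ is fixed and $1\le K\le\kappa$. Comparison with $K=1$ shows that the diagonally scaled stiffness matrix has its smallest eigenvalue at least $c_2/\kappa$, where $c_2>0$ depends only on $\mathcal T_\ell$. Its largest eigenvalue is at most $3$, since three hat functions meet on each element. Thus the spectrum of $\mathcal S_\ell$ lies in $[c_2/\kappa,3]$.

The line search on the finest level therefore reduces $\|e\|^2$ by
$$
\frac{a(\mathcal S_\ell e,e)^2}{\|\mathcal S_\ell e\|^2}\ge\frac13\,a(\mathcal S_\ell e,e)\ge\frac{c_2}{3\kappa}\|e\|^2.
$$
The earlier levels apply orthogonal projections. Hence $\|E\|\le1-c_2/(6\kappa)$. With $c:=\min\{c_1,1,c_2/6\}$, estimate (3) concludes the proof. ∎

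**Remark 16 (Local constants and stopping criterion).** The coefficient in Theorem 11 is constant on the elements of $\mathcal T_0$, up to the single term $\sigma\beta$. The local constants $C_{\rm loc}^{(1)}$ and $C_{\rm loc}^{(2)}$ of [HMP26] are therefore $\mathcal O(\kappa)$. Along the orbit in (a), the Pythagorean identity gives
$$
\|u_\ell^\star-u^{k+1}\|=\frac{\rho}{\sqrt{1-\rho^2}}\,\|u^{k+1}-u^k\|\quad\text{for all }k\in\mathbb N_0.
$$
The increment used in the stopping criterion of [HMP26, Section 7] thus underestimates the algebraic error by a factor of order $\sqrt\kappa$ in every step.

**Remark 17 (Scope).** The V-cycle is linear in all our examples, so the lower bounds are caused by its lack of symmetry and not by its non-linearity. The hierarchies are prescribed rather than generated by Dörfler marking. The mesh in Theorem 11 contains thin triangles, and we have not estimated its shape-regularity constant, which depends only on $s$. We make no claim about typical initial guesses. The results are therefore consistent with the theorems and experiments of [HMP26]. They show that the advantage observed there cannot be turned into a better general estimate in terms of $q$, nor into an iteration count that grows more slowly than the contrast.
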